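# Liveness With a Deadline: The Stalling Time of Convex Load Coordination Under Adversarial Erasures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certified broadcast reduces attacks on electric vehicle (EV) charging coordination to erasures, in which an agent stops following the operator and its schedule is frozen. Convergence is known after the last erasure, but an attacker can postpone that moment by spreading erasures over time. We determine how long the optimization can be stalled. We consider normalized convex sharing problems with $T\ge2$ slots and a Lipschitz grid cost. The operator follows the protocol, knows the declared data, and learns which agents are frozen. The adversary reads each proposal and then freezes any set of agents. For all small $\varepsilon$, the worst-case number of rounds needed to reach an $\varepsilon$-optimal schedule for the remaining agents is
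$$\exp\Big(\Theta\Big(\sqrt{\ln(1/\varepsilon)\,\ln\min\{T,1/\varepsilon\}}\Big)\Big).$$
The upper bound is attained by a protocol that sends one common signal per round. It covers EV charging, depends on neither the fleet size nor the number of erasures, and for fixed $T$ grows more slowly than every power of $1/\varepsilon$. The lower bound uses general flexible loads and holds for every strategy of the operator. It rules out a uniform geometric convergence rate even for storage devices that shift energy between two slots with different efficiencies.

## I. Introduction

Electric vehicles (EVs), batteries, and other flexible loads can relieve a distribution grid when their schedules are coordinated. Coordination is commonly posed as a sharing problem: each device has a convex set of schedules and a convex cost, and the grid cost depends on the sum of the schedules [1]. An operator solves this problem by exchanging messages with the devices, and the exchange must end before charging begins.

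These messages can be attacked. Islam *et al.* [2] protect the alternating direction method of multipliers (ADMM) with threshold-signed broadcasts and recomputed uploads. Provided that the certified signal is computed correctly, an attacker can then affect honest EVs only through false declarations and through *erasures*, i.e., by deciding which EVs stop coordinating and when [2, Cor. 3]. After the last erasure, their iteration converges to the optimum of the residual problem, if that problem is feasible [2, Thm. 2].

This guarantee has no deadline. An attacker can wait for a large update, withhold it from a few devices, and let the others proceed. The resulting imbalance calls for another update, which can be attacked in the same way. Whether the reduction to erasures yields timely coordination thus depends on how long this can continue. This paper answers that question up to a constant in the exponent.

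### A. Related Work and Research Gaps

Cherukuri and Cortés [3] prove convergence of economic dispatch when generators join or leave finitely often. ADMM-based charging has been made robust to random link failures [4]. Resilient methods address corrupted messages in resource allocation [5], [6] and faulty or departing agents in consensus optimization [7], [8]. These works do not determine the delay caused by updates that an adversary executes only in part.

The closest techniques come from dynamic algorithms. Jambulapati *et al.* [9] and Chen, Sidford, and Tu [10] use regularization so that an adversary cannot damage a solution without moving the regularized optimum. We borrow this idea in Lemma 1. Their bounds on the number of recomputations are polynomial in $1/\varepsilon$. Nested convex body chasing [11], [12] also concerns shrinking feasible sets, but it measures movement, and its player always reaches the point that it selects.

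**Table I. Comparison with the closest approaches**

| Approach | Disturbance | Guarantee |
|---|---|---|
| Certified ADMM [2] | Erasures | Convergence after the last erasure |
| Dispatch dynamics [3] | Arrivals and departures | Convergence after finitely many events |
| Re-solving (Section III) | $f$ erasures | $f+1$ rounds, which can be $\Omega(1/\varepsilon)$ |
| Regularization [9], [10] | Deleted variables | Recomputations polynomial in $1/\varepsilon$ |
| This paper | Any number of erasures | Bounds that match up to a constant in the exponent |

Table I shows two gaps. To our knowledge, no earlier method reaches high accuracy under unrestricted erasures in a number of rounds subpolynomial in $1/\varepsilon$. Nor was it known whether geometric convergence is possible.

### B. Contributions

The contributions, in the model of Sections II and III, are as follows:

- *Stalling time:* We determine the logarithm of the worst-case number of rounds up to a constant factor, for every $T\ge2$ and all small $\varepsilon$ (Theorem 1).
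- *A protocol with a deadline:* A multiscale protocol attains this bound with a common broadcast. It also handles station ratings, with a final violation within $\varepsilon$ of the least possible (Theorem 2, Corollary 1).
- *A matching attack:* A recursive attack stalls every operator, including one with unlimited computation. Two slots and lossy storage devices suffice to exclude polylogarithmic deadlines (Theorem 3, Corollary 2).

Sections II and III give the model, Section IV the protocol, and Section V the attack. Section VI discusses limitations, and Section VII concludes. The Appendix contains the proofs.

## II. System Model and Residual Problem

Each of $N$ agents has a nonempty compact convex set $\mathcal X_i\subset\mathbb R^T$ and a continuous convex cost $\varphi_i:\mathcal X_i\to\mathbb R$. With a convex grid cost $J:\mathbb R^T\to\mathbb R$, the total cost is
$$F(x)=\sum_{i=1}^N\varphi_i(x_i)+J\Big(\sum_{i=1}^Nx_i\Big).$$
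Unmarked norms are Euclidean.

**Assumption 1 (Normalization).** $J$ is 1-Lipschitz, and the sizes $\sigma_i=\operatorname{diam}\mathcal X_i+\max\varphi_i-\min\varphi_i$ satisfy $\sum_i\sigma_i\le1$.

For a Lipschitz $J$, this only fixes the units, so accuracy is measured relative to the whole fleet. In particular, $F$ varies by at most 1. The quadratic grid cost of [2] qualifies, because on the bounded set of possible loads it agrees with a convex Lipschitz function. Corollary 1 adds the station rating.

At any time, each agent is *live* or *frozen*. The *gap* of the current schedule $x$ is its suboptimality in the residual problem of [2]:
$$\operatorname{Gap}(x)=F(x)-\min\{F(y):\ y_i\in\mathcal X_i,\ y_i=x_i\text{ for all frozen }i\}.$$
Freezing more agents at $x$ cannot increase the gap. An operator that reaches gap $\varepsilon$ can therefore stop.

## III. Threat Model

An instance includes an initial schedule, and all agents start live. The operator knows the instance, as it must in [2] to recompute uploads. A round has three steps:

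1. The operator proposes a schedule $y_i\in\mathcal X_i$ for each live agent.
2. The adversary reads the proposal and permanently freezes any set of live agents at their *current* schedules.
3. The other live agents adopt the proposal, and the operator learns who was frozen.

The *stalling time* $R^*(T,\varepsilon)$ is the least $R$ such that, on every instance satisfying Assumption 1 and for any $N$, the operator can guarantee gap at most $\varepsilon$ after $R$ rounds.

Lower bounds in this model also cover deterministic recovery rules, such as responding to a previously certified forecast. One simply defines an agent's current schedule as the one that it would execute if it heard nothing further.

Without an attack, one round suffices. Against $f$ erasures, repeatedly proposing the residual optimum takes at most $f+1$ rounds, but this can be slow. For example, let $T=1$, $\mathcal X_i=[0,\frac1{2N}]$, $\varphi_i(x)=\frac{ix}{2N}$, and $J(z)=|z-\frac1{2N}|$, and start from zero. The optimum moves only the cheapest live agent. Freezing that agent each time keeps the gap at least $\frac1{4N}$ for $N-1$ rounds.

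**Theorem 1 (Stalling time).** There are absolute constants $c,C,\varepsilon_0>0$ such that, for all $T\ge2$ and $0<\varepsilon\le\varepsilon_0$, with $\tau=\min\{T,1/\varepsilon\}$,
$$\exp\big(c\sqrt{\ln\tau\,\ln(1/\varepsilon)}\big)\le R^*(T,\varepsilon)\le\exp\big(C\sqrt{\ln\tau\,\ln(1/\varepsilon)}\big).$$

## IV. Proposed Multiscale Coordination Protocol

The protocol measures updates in a norm derived from the set of nearly optimal prices. Erasures can invalidate this norm only by greatly enlarging that set, and a volume argument limits how often this happens.

### A. Lifted Schedules and Prices

Absorb agents with $\sigma_i=0$ into $J$, and translate so that $0\in\mathcal X_i$, $\min\varphi_i=0$, and $J(0)=0$. Attach a bookkeeping cost to each schedule, and represent the grid by an agent $0$ that the operator simulates and that is never frozen:
$$\mathcal A_i=\{(x,c):x\in\mathcal X_i,\ \varphi_i(x)\le c\le\max\varphi_i\},$$
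$$\mathcal A_0=\{(-z,c):\|z\|\le2,\ J(z)\le c\le2\}.$$
With $\sigma_0=6$, we have $\operatorname{diam}\mathcal A_i\le\sigma_i$ for all $i$. A state $a$ has blocks $a_i=(r_i,c_i)\in\mathcal A_i$. Its imbalance and Lagrangian are
$$r(a)=\sum_{i\ge0}r_i,\qquad L(a,\lambda)=\sum_{i\ge0}c_i+\lambda^\top r(a).$$
The initial state has exact costs and zero imbalance.

Let $\mathcal R_k$ be the set of states that agree with the blocks frozen by the end of round $k$. Define
$$d_k(\lambda)=\min_{a\in\mathcal R_k}L(a,\lambda),\qquad o_k=\max_\lambda d_k(\lambda).$$
The sets $\mathcal R_k$ decrease, so the concave functions $d_k$ increase with $k$.

### B. Erasure-Robust Step

The basic step is a version of Ekeland's variational principle [13] that can be carried out under erasures. It repeatedly moves a small fraction of the way toward a regularized residual optimum.

**Lemma 1 (Robust step).** Let $|\cdot|$ be an inner-product norm on $\mathbb R^{T+1}$, and put $\|a\|_1=\sum_i|a_i|$. Let $G$ be convex and 1-Lipschitz in $\|\cdot\|_1$. Suppose that $G\ge G(a^0)-\Delta$ on the current residual set, where $a^0$ is the current state and $\Delta>0$. Suppose also that each $\mathcal A_i$ has $|\cdot|$-diameter at most $e^\kappa\pi_i\Delta$, where $\kappa\ge1$, $\pi_i>0$, and $\sum_i\pi_i\le1$.

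For every $\eta\in(0,1]$, the operator can reach in $O(\kappa\eta^{-6})$ rounds a state $a$ such that

(a) $G(a)\le G(a^0)+\eta\Delta$ and $\|a-a^0\|_1\le50\Delta/\eta$;

(b) $G(a)\le G(y)+\eta\|y-a\|_1+\eta\Delta$ for every $y$ in the residual set at that time.

### C. Nested Calls

Suppose that $2\le T\le1/\varepsilon$. Set
$$B=12T\,e^{\sqrt{\ln T\ln(1/\varepsilon)}},\qquad m=\lceil\log_B(4/\varepsilon)\rceil,\qquad M=(3BT)^2,$$
$$H_l=2M(72T)^l,\quad Z=24H_m(T+1)^{3/2},\quad\zeta=\frac1{1600BZ},\quad\eta_0=\frac{\zeta}{Z+2}.$$

A *call* at level $l\in\{0,\dots,m\}$ that opens at time $k_0$ fixes $s=B^{-l}$, $H=H_l$, $o=o_{k_0}$, and a maximizer $p$ of $d_{k_0}$. For $k\ge k_0$, it tracks the increasing convex bodies and their widths
$$K_k=\{\lambda:d_k(\lambda)\ge o-s\},\qquad w_k(r)=\max_{\lambda,\lambda'\in K_k}(\lambda-\lambda')^\top r.$$
Write $K=K_{k_0}$ and $w=w_{k_0}$. The call has *expired* if $w_k(r)>Mw(r)$ for some $r$. Its merit function is
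$$E(a)=[L(a,p)-o]+Hw(r(a)).$$
Both terms are nonnegative on $\mathcal R_k$ for $k\ge k_0$.

As in the construction of barycentric spanners [14], take a maximum-volume simplex in $K$, with vertices $p_0,\dots,p_T$. The call uses the block norm
$$|(r,c)|=3H\sqrt{T+1}\,\Big(\sum_{j=0}^T(c+p_j^\top r)^2\Big)^{1/2}.$$
A *descent* applies Lemma 1 with $G=E$, $\Delta=2s$, and $\eta=\eta_0$. The protocol opens one call at level 0, and calls proceed as follows.

- If $l<m$, repeat the following *pass*: perform a descent, and then make a call at level $l+1$.
- If $l=m$, perform one descent and then $\lceil\log_2(4/\varepsilon)\rceil$ *balancing steps*. Step $j=0,1,\dots$ applies Lemma 1 with $G(a)=Hw(r(a))$, $\Delta=2^{1-j}\zeta s$, and $\eta=1/(4Z)$. Then stop the entire protocol.
- After every descent, balancing step, or returned child, first test for expiry. If the call has expired, return to its parent.

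### D. Theoretical Guarantees

**Lemma 2 (Invariant of a call).** Suppose that a call opens with $E\le s$. Then $E\le2s$ after each of its descents, balancing steps, and returned children. Each child satisfies the corresponding opening condition, and there are at most $2T+1$ passes. If the call stops the protocol at level $m$, the gap is at most $\varepsilon$.

**Theorem 2 (Deadline).** Under Assumption 1, for $T\ge2$ and $0<\varepsilon\le1/2$, the operator can reach gap at most $\varepsilon$ within
$$\exp\big(O\big(\sqrt{\ln\min\{T,1/\varepsilon\}\,\ln(1/\varepsilon)}\big)\big)$$
rounds against every adversary of Section III. Each agent can compute its proposed schedule from its own data and a common broadcast. The broadcast contains $O(T)$ real numbers per round, plus $O(T^2)$ at the start of each robust step.

The protocol thus has the message pattern that the certified broadcast of [2] protects.

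**Corollary 1 (Station ratings).** In the setting of Theorem 2, let $\mathcal Z\subset\mathbb R^T$ be a nonempty closed convex set of admissible total loads. Within $\exp(O(\sqrt{\ln T\ln(1/\varepsilon)}))$ rounds, the operator can reach a schedule with two properties:

(a) the distance of its total load from $\mathcal Z$ is within $\varepsilon$ of the least distance that the live agents can achieve;

(b) if the constrained residual problem is feasible, its cost exceeds the optimum of that problem by at most $\varepsilon$.

## V. A Matching Stalling Attack

An operator that corrects an imbalance within $R$ rounds must make a noticeable move in some round. This is the hybrid argument familiar from coin flipping [15]. Our adversary interrupts that move and thereby creates the next imbalance. The difficulty is to reuse the same $T$ slots many times without letting agents reserved for later absorb the current imbalance.

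Notation in this section is independent of Section IV. Number the slots $0,\dots,T-1$, with unit vectors $e_t$. Fix an integer $m\ge1$ and put
$$R=T^m,\quad n=8T^2(2T)^m,\quad\gamma=n^{-3},\quad Q=n^6,\quad\Lambda=Q^6,$$
$$\rho_l=Q^{5l},\quad r_l=Q^{15l},\quad\Pi=r_{m+1}+1,\quad\nu=Q^{5m+15}.$$

### A. Types and Stages

A *type* $(g,h)$ consists of $\nu$ identical agents. Each chooses $u\in[0,1]$, contributes the load $ug/\nu$, and incurs the cost $uh/\nu$. If $u_i$ is the average choice in type $i$, the objective is
$$F=\sum_ih_iu_i+\Pi\|z\|,\qquad z=\sum_iu_ig_i-\bar z,$$
where $\bar z$ is a target load. We normalize the instance at the end.

The *wall* of a type is the hyperplane $\{p:p^\top g=h\}$. Its *response* $u(p)$ is 1 if $p^\top g>h$, and 0 otherwise. Suppose that every type is entirely live or entirely frozen. The *excess at $p$* is the value of $z$ when the live types take their responses. The price $p$ *clears* if $z=0$ can be achieved from these responses by adjusting only live types whose walls contain $p$.

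A *stage* consists of a set $\mathcal B$ of live types, a price $p$, a tolerance $\delta\ge1/4$, and a seminorm $\|\xi\|_D=\|D\xi\|$ with $\|D\|\le\Lambda$. Let $\xi_{\mathcal B}(x)$ be the excess at $p$ that would result from freezing $\mathcal B$ at $x$.

**Lemma 3 (One stage).** Suppose that there are at most $n$ types, each with $\|g\|\le2Q\rho_{m+1}$. Let $e$ be a unit vector, and assume the following:

- (S1) $p$ clears and $\|p\|\le\Pi-1$.
- (S2) Each live type outside $\mathcal B$ has $\|g\|_D=0$ or has its wall at distance at least 1 from $p$.
- (S3) The current schedule satisfies $\|\xi_{\mathcal B}(x)\|_D\ge2\delta$.
- (S4) Each type in $\mathcal B$ satisfies $|g^\top e|\ge\gamma\|g\|_D/2$.

If the adversary waits, then for up to $R$ rounds the gap stays above $1/(4\Lambda)$ until a proposal gives it two ways to freeze $\mathcal B$. The two resulting excesses have $D$-seminorm at most $4\delta$. Their components along $e$ have the same sign, have magnitude at least $4\delta/Q$, and differ by at least $4\delta/Q$.

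### B. Recursive Construction

For a slot $j$, a set $I$ of other slots, an aspect $\alpha\ge1$, a width $w$, and a volume $V$, the family $\mathrm{Cone}(j,I,\alpha,w)$ consists of the types
$$g=V(\pm e_j/\alpha\pm e_k),\qquad h=Vw,\qquad k\in I,$$
with all four sign choices. Its *axis* is $e_j$.

We define modules $\mathcal M_0,\dots,\mathcal M_m$. A *copy* of a module with center $c$ and orthogonal matrix $O$ replaces each $(g,h)$ by $(Og,\ h+c^\top Og)$. At level $l$, write $\rho=\rho_l$, $r=r_l$, and $P=Q^8r$, and give all cones the volume $V=\Lambda\rho$.

Every module contains an *exit*, $\mathrm{Cone}(0,\{1,\dots,T-1\},\Lambda,TP)$. The module $\mathcal M_0$ contains nothing else, and its *input axis* is $e_0$. For $l\ge1$, the module also contains a copy of $\mathcal M_{l-1}$ of *index* 0, centered at the origin, whose input axis it inherits. For each $t=1,\dots,T-1$, it further contains:

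- an *amplifier*, $\mathrm{Cone}(0,\{t\},\Lambda,4tr)$;
- a *jump*, $\mathrm{Cone}(t,\{0,\dots,T-1\}\setminus\{t\},1,tP)$;
- two copies of $\mathcal M_{l-1}$ of index $t$, centered at $\pm tPe_t$;
- six *holders* with $g=\rho e_t$ and walls $p_t=b\pm2r$, for $b\in\{0,tP,-tP\}$.

The orthogonal matrices are chosen in the proof.

Each copy leaves a small imbalance. To absorb it, the amplifier must make large opposing moves, and interrupting these leaves a much larger imbalance. That imbalance drives the price to a fresh copy. Each level thereby multiplies the delay by $T$ while costing only a factor $Q^{O(1)}$ in accuracy.

**Theorem 3 (Stalling attack).** For all integers $T\ge2$ and $m\ge1$, there is an instance satisfying Assumption 1, with linear agent costs and $T^{O(m^2)}$ agents, on which an adversary keeps the gap above $T^{-2016m^2}$ for $T^m$ rounds, whatever the operator proposes.

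**Corollary 2 (Two-slot storage).** There is $c>0$ such that, for all small $\varepsilon$, every operator needs at least $\exp(c\sqrt{\ln(1/\varepsilon)})$ rounds on some instance satisfying Assumption 1 with $T=2$, $N\le\varepsilon^{-O(1)}$, linear agent costs, and
$$\mathcal X_i=\{(u,-\beta_iu):0\le u\le u_i^{\max}\},\qquad\beta_i\in[0.9,1].$$
Hence no deadline polynomial in $\ln(N/\varepsilon)$ exists for this class.

Each device in Corollary 2 charges in the first slot and discharges in the second, with round-trip efficiency $\beta_i$.

## VI. Discussion and Limitations

The reduction to erasures in [2] is strong enough to support a deadline. For fixed $T$, bounded devices, a bounded Lipschitz constant, and fixed absolute accuracy, Theorem 2 gives $N^{o(1)}$ rounds, whereas re-solving can take $\Omega(N)$. Theorem 3 shows that erasures still have an unavoidable cost. Its adversary forges nothing and faces a fully informed operator, so stronger authentication does not help.

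The results have four limitations. First, the upper bound assumes that the operator follows the protocol and learns which agents adopted each proposal. It is relative to the declared data, and intermediate schedules may exceed the station rating. Second, we count rounds with real-valued messages and do not bound the operator's computation. Third, the constants are large and have not been optimized, so the bounds are asymptotic. Fourth, the lower bound uses an adaptive adversary and loads more general than lossless, unidirectional EVs. The upper bound covers that subclass, but whether the subclass admits a polylogarithmic deadline remains open.

## VII. Conclusion

For normalized convex sharing problems with an informed operator, adversarial erasures can delay an $\varepsilon$-optimal residual schedule for $\exp(\Theta(\sqrt{\ln T\ln(1/\varepsilon)}))$ rounds when $2\le T\le1/\varepsilon$ and $\varepsilon$ is small. Coordination can therefore have a deadline independent of the number of attacked devices, but it cannot have a uniform geometric rate. Attaining the same deadline without declared constraints is a natural next question.

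## Appendix: Proofs

We use three standard facts.

- For $1<q\le2$, the function $\frac12\|\cdot\|^2$ on an $L_q$ space is $(q-1)$-strongly convex in the norm of that space [16]. This includes weighted $\ell_q$-sums of Euclidean spaces, which embed isometrically in $L_q$ through Gaussian variables.
- For a function affine in each of two arguments, the minimum over a compact convex set and the supremum over a convex set may be interchanged [17].
- Among parallel hyperplane sections of an origin-symmetric convex body, the central one has the largest volume (Brunn's theorem [18]).

The last fact has the following consequence. Let $S\subseteq S'$ be origin-symmetric convex bodies in $\mathbb R^T$, and suppose that $S'$ is at least $\alpha$ times as wide as $S$ in some direction. Then
$$\operatorname{vol}S'\ge(\alpha/T)\operatorname{vol}S.\tag{1}$$
Indeed, $\operatorname{vol}S$ is at most its width times the volume of the orthogonal central section. The body $S'$ contains a double cone over that section whose total height is the width of $S'$.

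We also record some properties of the lifted problem. The minimax theorem gives $o_k=\min\{\sum_ic_i:a\in\mathcal R_k,\ r(a)=0\}\in[-1,2]$. Since $\|r(a)\|\le3$, each $d_k$ is 3-Lipschitz. Moving the grid variable $z$ of an optimal state by one unit in the direction of $\lambda$ gives
$$d_k(\lambda)\le o_k+1-\|\lambda\|.\tag{2}$$
Thus maximizers of $d_k$ exist and have norm at most 1. The bookkeeping costs of frozen agents cancel in the gap, and $J$ is 1-Lipschitz. For the current state $a$ and any $\|p\|\le1$, we therefore have
$$\operatorname{Gap}\le\sum_ic_i+\|r(a)\|-o_k\le L(a,p)-o_k+2\|r(a)\|.\tag{3}$$

### Proof of Lemma 1

Dividing $G$ and $|\cdot|$ by $\Delta$, assume $\Delta=1$. Count rounds from the start of the step. Put $q=1+1/\kappa$ and $\|v\|_q=(\sum_i\pi_i^{1-q}|v_i|^q)^{1/q}$. Hölder's inequality gives $\|v\|_1\le\|v\|_q$. For a difference $v$ of two states, the diameter bound gives $\|v\|_q^q\le e\|v\|_1$, and hence
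$$\|v\|_q\le1+e\|v\|_1.\tag{4}$$
Define
$$\mu=(\eta/25)^2,\qquad\theta=\frac{\eta^5}{10^5\kappa},\qquad\Phi(a)=G(a)+\frac\mu2\|a-a^0\|_q^2.$$
Let $y^k$ minimize $\Phi$ on $\mathcal R_k$, and put $v_k=\Phi(y^k)$ and $g_k=\Phi(a^k)-v_k$. For $k_1=\lceil\ln(4/\eta)/\theta\rceil$ rounds, propose $a^k+\theta(y^k-a^k)$.

Let $b_k$ be the $q$-norm of $a^k-y^k$ restricted to the agents frozen in this round. The new state differs from the proposal by $\theta b_k$ in that norm. Since $y^{k+1}$ agrees with $a^k$ on these agents, strong convexity gives
$$v_{k+1}\ge v_k+\frac{\mu}{2\kappa}b_k^2.\tag{5}$$

We show by induction that $\Phi(a^k)\le\Phi(a^0)+\eta$. This inequality places $a^k$ and $y^k$ within $q$-distance $\varrho=50/\eta$ of $a^0$. Hence $a^{k+1}$ is within distance $2\varrho$. On that ball, the regularizer is $(4\eta/25)$-Lipschitz and $\Phi$ is 2-Lipschitz. Convexity now gives
$$\Phi(a^{k+1})\le\Phi(a^k)-\theta g_k+2\theta b_k.\tag{6}$$
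Let $\chi=\Phi(a^{k+1})-\Phi(a^0)$, so that $v_{k+1}-v_0\le1+\chi$. Summing (6) and applying Cauchy–Schwarz with (5) yields
$$\chi\le\sqrt{8\theta^2k_1\kappa/\mu}\,\sqrt{1+\chi}\le\frac\eta2\sqrt{1+\chi},$$
because $8\theta^2k_1\kappa/\mu\le\eta^3\ln(4/\eta)/10\le\eta^2/4$. Thus $\chi\le\eta$. This completes the induction and proves (a).

Subtracting (5) from (6) and maximizing over $b_k$ gives $g_{k+1}\le(1-\theta)g_k+2\kappa\theta^2/\mu$. Since $g_0\le1$,
$$g_{k_1}\le\eta/4+2\kappa\theta/\mu\le\eta/3.$$
Let $a$ be the final state and $y\ne a$ a point of the final residual set. Put $b=\|y-a\|_q$ and $t=\min\{1,\varrho/b\}$. Comparing $\Phi$ at $a$ and at $a+t(y-a)$ gives
$$t\,(G(a)-G(y))\le\frac{4\eta}{25}tb+\frac\eta3.$$
As $1/t\le1+b/50$, we obtain $G(a)-G(y)\le\eta b/6+\eta/3$. Part (b) follows from (4). ∎

### Proof of Lemma 2

*The local norm.* The body $K$ contains the ball of radius $s/3$ about $p$. By (2), it lies in the ball of radius 2 about the origin. By maximality of the simplex, each point of $K$ has barycentric coordinates in $[-1,1]$. Hence $|c+\lambda^\top r|\le|(r,c)|/(3H)$ on $K$, and both $E$ and $Hw(r(\cdot))$ are 1-Lipschitz in $\|\cdot\|_1$. Lemma 1 applies with
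$$\pi_i=\sigma_i/7,\qquad e^\kappa=49H(T+1)/\Delta.\tag{7}$$

Next, for $a,y\in\mathcal R_k$,
$$L(a,\cdot),\,L(y,\cdot)\le o+3s\ \text{ on }K\quad\Longrightarrow\quad\|a-y\|_1\le Zs.\tag{8}$$
To see this, fix a vertex $p_j$. Call the amount by which $c_i+p_j^\top r_i$ exceeds its minimum over $\mathcal A_i$ the regret of block $i$. The regrets of the live blocks of $a$ are nonnegative and sum to $L(a,p_j)-d_k(p_j)\le4s$. The same holds for $y$. The absolute differences between their block values at $p_j$ thus sum to at most $8s$. Summing over $j$ proves (8).

While the call has not expired, every $\lambda\in K_k$ satisfies
$$L(a,\lambda)\le L(a,p)+Mw(r(a))\le o+E(a)-\tfrac H2w(r(a)).\tag{9}$$
Taking a maximizer of $d_k$ shows that $o_k$ is at most the right-hand side.

*A descent.* By Lemma 1(a), a descent that starts with $E\le2s$ increases $E$ by at most $2\eta_0s\le s/(6T)$. Suppose that it ends at time $k$ with $E\le2s$ and without expiry. Apply Lemma 1(b) to a residual optimum $y$, for which $r(y)=0$ and $E(y)=o_k-o$. By (8) and (9), we get $E(a)\le o_k-o+\zeta s$. Using (9) again gives
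$$Hw(r(a))\le2\zeta s,\qquad L(a,\cdot)\le o_k+\zeta s\ \text{ on }K_k.\tag{10}$$

We now use downward induction on the level.

*Level $m$.* By Lemma 1(a), all balancing steps together move the state by at most $800Z\zeta s\le s/2$. Hence $E\le2s$ after each of them. By (10), the first step starts with $G\le\Delta$. We show that a step that starts with $G\le\Delta$ and ends without expiry has $G\le\Delta/2$, which justifies the next step.

Let it end in state $a$ at time $k$, with $r=r(a)\ne0$. Put $b=-sr/(4Mw(r))$, so that $w_k(b)\le s/4$. The minimax theorem gives
$$\min\{L(y,p):y\in\mathcal R_k,\ r(y)=b\}=\sup_\lambda\,[d_k(\lambda)-(\lambda-p)^\top b].$$
The concave function in brackets is at least $o$ at $p$ and at most $o-3s/4$ on the boundary of $K_k$. Its supremum is therefore attained in $K_k$ and is at most $o_k+s/4$. Thus some $y\in\mathcal R_k$ has $r(y)=b$ and $L(y,\cdot)\le o+3s$ on $K$.

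For some $t\in[0,1]$ with $t\le4Mw(r)/s\le2G(a)/s$, the state $a+t(y-a)$ has zero imbalance. By (8), it is within distance $2ZG(a)$ of $a$. Lemma 1(b) now gives $G(a)\le G(a)/2+\Delta/(4Z)$, so $G(a)\le\Delta/2$.

If all steps finish without expiry, then $Hw(r(a))\le s\varepsilon/4$. Since $w(r)\ge2s\|r\|/3$, this implies $\|r(a)\|\le\varepsilon/4$. By (3), the gap is at most $2s+\varepsilon/2\le\varepsilon$.

*Level $l<m$.* Consider a child opened at time $k$, when $E\le2s$, and mark its quantities with primes. Then $o'=o_k\le o+2s$ and $s'=s/B$. Concavity of $d_k$ gives $K'\subseteq K_k\subseteq p'+3B(K'-p')$. Therefore
$$w'\le w_k\le Mw,\qquad w\le w_k\le3Bw'.\tag{11}$$
By (10), the child opens with $E'\le(1+H')\zeta s\le s'$, as required.

Suppose that it returns in state $a$ at time $k'$. By induction, $E'(a)\le2s'$. Since $p,p'\in K_k$, (11) gives
$$E(a)\le(o'-o)+[L(a,p')-o']+6BHw'(r(a))\le(o'-o)+\frac{B}{12T}E'(a).$$
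The last term is at most $s/(6T)$. By (9), $o'-o$ is at most the value of $E$ when the child opened. A pass thus increases $E$ by at most $s/(3T)$, and $E\le2s$ persists through the first $2T+1$ passes.

The child returned because it expired. Its body at time $k'$ lies in $K_{k'}$, so some $r$ satisfies
$$w_{k'}(r)\ge w'_{k'}(r)>Mw'(r)\ge\frac M{3B}w_k(r).$$
By (1), the volume of the difference body $K_k-K_k$ has grown by a factor of at least $M/(3BT)=\sqrt M$. Until the parent expires, this volume is at most $M^T$ times its initial value. The parent has therefore expired by the time $2T+1$ children have returned. ∎

### Proof of Theorem 2

First let $T\le1/\varepsilon$. The root opens with $E\le1=s$. Its initial body contains a ball of radius $1/3$, and by (2) all its later bodies lie in a ball of radius 5. Since $M>15$, it never expires. By Lemma 2, the protocol stops with gap at most $\varepsilon$.

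There are at most $(3T)^{m+1}$ calls, each with $O(T+\ln(1/\varepsilon))$ robust steps. Each step takes $O(\kappa\eta_0^{-6})$ rounds, where $\kappa=O(\ln(1/(\eta_0\varepsilon)))$ by (7). The logarithm of the total is
$$O\big(m\ln T+\ln B+\ln\ln(4/\varepsilon)\big)=O\big(\sqrt{\ln T\ln(1/\varepsilon)}\big).$$

If $T>1/\varepsilon$, omit agent 0 and apply Lemma 1 once to $G(a)=\sum_ic_i+J(\sum_ir_i)$. Use $|\cdot|=\sqrt2\|\cdot\|$, $\pi_i=\sigma_i$, $\Delta=\kappa=1$, and $\eta=\varepsilon/3$. Any two states are within distance $\sqrt2$, so the gap is at most $\varepsilon$ after $O(\varepsilon^{-6})$ rounds.

In every application, $G$ depends only on $\sum_ia_i$. Unless $y^k=a^0$, which can be announced directly, the optimality conditions give a common subgradient $v\in\mathbb R^{T+1}$ and a scalar $t>0$ such that each live block $y_i^k$ minimizes
$$v^\top a_i+t\,\pi_i^{1-q}|a_i-a_i^0|^q$$
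over $\mathcal A_i$. This function is strictly convex, so $(v,t)$ determines the block. The norm and the other parameters are sent once per robust step. ∎

### Proof of Corollary 1

Add $(2/\varepsilon)\operatorname{dist}(\cdot,\mathcal Z)$ to $J$, divide all costs by $1+2/\varepsilon$, and apply Theorem 2 with accuracy $\varepsilon^2/3$. Write $v(x)=\operatorname{dist}(\sum_ix_i,\mathcal Z)$. The final schedule satisfies
$$F(x)+\tfrac2\varepsilon v(x)\le F(y)+\tfrac2\varepsilon v(y)+\varepsilon$$
for every residual schedule $y$. Since $F$ varies by at most 1, this gives (a). Taking $v(y)=0$ gives (b). ∎

### Proof of Lemma 3

Up to a constant,
$$F=\sum_{i\text{ live}}u_i(h_i-p^\top g_i)+\big(p^\top z+\Pi\|z\|\big).$$
By (S1), a clearing schedule minimizes every term, and the last term is at least $\|z\|$. By (S2),
$$\operatorname{Gap}(x)\ge\|z\|+\sum_i|u_i-u_i(p)|\,\|g_i\|\ge\|\xi_{\mathcal B}(x)\|_D/\Lambda,\tag{12}$$
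where the sum is over the live types outside $\mathcal B$ with $\|g_i\|_D\ne0$.

Call a proposal $y$ at the current schedule $x$ *decisive* if
$$\|\xi_{\mathcal B}(y)\|_D\le\min\{2\delta,\ \|\xi_{\mathcal B}(x)\|_D-\delta/R\}.$$
By (S3), the seminorm stays above $\delta$ through any $R$ nondecisive rounds. By (12), the gap then exceeds $1/(4\Lambda)$.

In a decisive round, the load of some type in $\mathcal B$ changes by a vector $v$ with $\|v\|_D\ge\delta/(Rn)$. The adversary can hold back the first $j$ agents of this type, let all other agents move, and freeze the rest of $\mathcal B$ in the next round before they move again. That delay can only increase the gap in between.

As $j$ runs from 0 to $\nu$, the resulting excess goes from $\xi_{\mathcal B}(y)$ to $\xi_{\mathcal B}(y)-v$ along a line. Each step is at most $2Q^{-3}$ in both the norm and the seminorm. Every point of the segment is therefore attained up to this error.

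Consider the initial part of the segment with $D$-length $\delta/(Rn)$. On it, the seminorm is at most $3\delta$. By (S4), the component along $e$ sweeps an interval of length at least $\ell=\gamma\delta/(2Rn)$. This interval contains two values of equal sign and magnitude at least $\ell/4$ that are $\ell/4$ apart. Since $2Q^{-3}\le\ell/100$ and $\ell/5\ge4\delta/Q$, the nearest attainable points have the stated properties. ∎

### Proof of Theorem 3

*Size and rotations.* A level adds at most $8T^2$ types to $2T-1$ copies of the previous level. Hence $\mathcal M_l$ has at most $8T^2(2T)^l\le n$ types. By induction, they satisfy $\|g\|\le2Q\rho_{l+1}$, and their walls meet the ball of radius $r_{l+1}$ about the center.

Call a type *transversal* to a vector $v\ne0$ if $|g^\top v|\ge\gamma\|g\|\|v\|$. At each level, choose the orthogonal matrices so that:

1. every type of every copy is transversal to $e_0$ and to the difference between that copy's center and each other center;
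2. for each copy of index $t\ge1$, the types of jump $t$ and of the opposite copy are transversal to its input axis.

A coordinate of a uniformly random unit vector has magnitude below $\gamma$ with probability at most $\gamma\sqrt T$. There are at most $2Tn$ requirements, and $2T^{3/2}n\gamma<1$. Independent uniformly random matrices thus succeed with positive probability. Likewise, some unit vector is transversal to all types of $\mathcal M_m$.

*Cones.* For $\mathrm{Cone}(j,I,\alpha,w)$, put $\psi(p)=|p_j|/\alpha+\max_{k\in I}|p_k|$. If $\psi(p)<w$, all its responses are zero, and its walls are at distance at least $(w-\psi(p))/\sqrt2$ from $p$.

An *apex* is a price with $p_j=\pm\alpha w$ and $p_I=0$. The types with the matching axial sign are on their walls there. They can supply any vector $b$ of that axial sign, supported on $\{j\}\cup I$, with
$$\|b_I\|_1\le\alpha|b_j|\le V.\tag{13}$$
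Indeed, give the two types for slot $k$ nonnegative levels that differ by $b_k/V$, with all levels summing to $\alpha|b_j|/V$. A stage based on this cone uses the diagonal matrix $D$ with entry $\alpha$ at $j$, entries 1 on $I$, and zeros elsewhere.

*Separation.* Work in the coordinates of $\mathcal M_l$, $l\ge1$, and let $c$ be a center of index $t-1$, where $1\le t\le T$. For $t<T$, an *amplifier price* is one with
$$p_0=\pm4t\Lambda r,\qquad p_t=0,\qquad p_k=c_k\pm2r\quad(k\ne0,t).$$
It lies within distance $Q^7r$ of $c$. On the ball of radius $r$ about $c$, and at every amplifier price, the following types have the same response as at $c$ and have walls at distance at least $r$.

- *Copies of index at least $t$.* By transversality, their walls are at distance at least $\gamma P-r\ge(Q^7+1)r$ from $c$.
- *Jumps of index at least $t$, and the exit.* For these, $\psi\le(t-1)P+2Q^7r\le tP-2r$.
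- *Amplifiers of index $t'>t$.* For these, $\psi\le4tr+2r\le4t'r-2r$.

On the ball, the same conclusion holds for amplifier $t$ and for all holders. At an amplifier price, it holds for the holders of slot $t$. Taking $c=0$ and using induction also shows that all walls of a module are at distance at least 1 from its center.

*Linking stages.* Call $\xi$ a *$(\rho,e)$-signal* if $\|\xi\|\le\rho$ and $|\xi^\top e|\ge\rho/Q$. In each use of Lemma 3, we take $e$ to be the axis of the next cone. Its two options have the same axial sign. In the stages below, this sign determines the next set $\mathcal B$ and the responses of all other live types with a nonzero axial load.

For both options, the axial component of the next $\xi_{\mathcal B}$ thus equals $\xi^\top e$ plus the same term. One option gives it magnitude at least $2\delta/Q$. The adversary takes that option, which ensures (S3) for the next stage whenever
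$$\delta_{\rm next}\le\alpha_{\rm next}\,\delta/Q.\tag{14}$$

*Running a module.* We prove the following claim by induction on $l$. Suppose that:

- a copy of $\mathcal M_l$ is entirely live, and its first stage satisfies (S3);
- the ball of radius $r_{l+1}$ about its center lies in $\{\|p\|\le\Pi-1\}$ and is at distance at least 1 from all other live walls;
- the excess at its center is a $(1,e)$-signal for its input axis $e$.

Then, until the $R$ rounds run out, the adversary can run a sequence of stages of Lemma 3 that freezes this copy. If completed, the sequence leaves a $(\rho_{l+1},e')$-signal for any prescribed unit vector $e'$ transversal to the copy's types.

All prices below lie in the stated ball, so outside types keep their responses and satisfy (S2). For $l=0$, go directly to the exit stage. Otherwise, run the copy of index 0. By separation and induction, it leaves a $(\rho,e_0)$-signal. For $t=1,\dots,T-1$, perform the following three steps, where $c$ is the center of the copy just completed.

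1. *Amplifier stage.* Let $\xi$ be the excess at $c$. Since $|\xi_t|\le\Lambda|\xi_0|\le V$, (13) lets amplifier $t$ cancel $\xi_0$ and $\xi_t$. In each other slot, $|\xi_k|\le\rho$, so one holder cancels $\xi_k$ at $p_k=c_k-2r$ or $p_k=c_k+2r$. Thus an amplifier price clears.

   Let $\mathcal B$ be the amplifier, with $\delta=Q^5\rho/4$ and $e=e_t$. Holders outside slot $t$ have zero seminorm, so separation gives (S2). Condition (S4) is immediate. After this stage, the excess at $c$ satisfies
   $$Q^4\rho\le|\xi_t|\le Q^5\rho,\qquad|\xi_0|\le\rho,$$
   and its other components are unchanged.

2. *Jump stage.* Let $c'=\pm tPe_t$ have the sign opposite to $\xi_t$. Apart from jump $t$, only copies and holders can respond differently at $c$ and $c'$. They change the excess by at most $2nQ\rho\le Q^2\rho$. The load needed from the jump therefore has axial magnitude between $Q^3\rho$ and $V$, and its other components have $\ell_1$-norm at most $2\sqrt TQ^2\rho\le Q^3\rho$. By (13), $c'$ clears.

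   Let $\mathcal B$ consist of jump $t$ and the copy centered at $-c'$. Take $\delta=1/4$, and let $e$ be the input axis of the copy at $c'$. Separation gives (S2). The seminorm is Euclidean, so the choice of rotations gives (S4). This stage leaves a $(1,e)$-signal at $c'$.

3. *Recursion.* Run the copy at $c'$. By separation and induction, it leaves a $(\rho,e_0)$-signal.

*Exit stage.* Only the exit and the holders remain live in the module, and they form $\mathcal B$. Moving from the last center to an apex $\pm\Lambda TPe_0$ changes the holders' load by at most $6\rho$, orthogonally to $e_0$. Since $(\sqrt T+6)\rho\le\Lambda\rho/Q$, (13) shows that the appropriate apex clears.

Take $\delta=Q^5\rho/4$ and $e=e'$. Every type in $\mathcal B$ has $\|g\|_D\le\sqrt2\|g\|$, so (S4) holds. As $\|\cdot\|\le\|\cdot\|_D$, the stage leaves a $(\rho_{l+1},e')$-signal. All consecutive tolerances above satisfy (14), which completes the induction.

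*The instance.* Take $\mathcal M_m$, start all agents at their responses to the origin, and choose $\bar z$ so that the excess there equals the input axis. The first stage then has $\|\xi_{\mathcal B}\|_D=\Lambda$, so (S3) holds.

The number of stages satisfies $S_0=1$ and $S_l=TS_{l-1}+2T-1$. Thus $S_m>T^m=R$. Each stage needs its own decisive round, so the gap exceeds $1/(4\Lambda)$ throughout the first $R$ rounds.

Finally, $\sum_i\|g_i\|\le W:=2nQ\rho_{m+1}$ and $|h_i|\le\Pi\|g_i\|$. Dividing loads by $2W$ and costs by $2\Pi W$ establishes Assumption 1. Since $n\le T^{7m}$, the normalized gap exceeds
$$\frac1{8\Lambda\Pi W}\ge Q^{-(20m+28)}\ge T^{-2016m^2}.$$
There are at most $n\nu=T^{O(m^2)}$ agents. ∎

### Proof of Theorem 1

Theorem 2 gives the upper bound. For the lower bound and small $\varepsilon$, put
$$T'=\min\{T,\lfloor\varepsilon^{-1/2016}\rfloor\}\ge2,\qquad m=\Big\lfloor\sqrt{\tfrac{\ln(1/\varepsilon)}{2016\ln T'}}\Big\rfloor\ge1.$$
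Apply Theorem 3 with $T'$ slots and leave the other slots unused. Then $\ln R^*(T,\varepsilon)>m\ln T'$. Since $\ln T'=\Theta(\ln\tau)$, this is $\Omega(\sqrt{\ln\tau\ln(1/\varepsilon)})$. ∎

### Proof of Corollary 2

Take the instance of Theorem 3 with $T=2$. Rotate it so that all types are transversal to the first coordinate vector. Each load direction then has the form $(1,t)$ with $|t|\le1/\gamma$. The invertible map
$$(v_1,v_2)\mapsto(v_1,\,-0.95v_1+0.05\gamma v_2)$$
sends it to $(1,-\beta)$ with $\beta\in[0.9,1]$. Apply this map to the loads, compose $J$ with its inverse, and translate each segment into the stated form. The game is unchanged.

Restoring Assumption 1 loses a factor $O(1/\gamma)=2^{O(m)}$ in the gap. The adversary therefore maintains a gap of $2^{-O(m^2)}$ for $2^m$ rounds with $2^{O(m^2)}$ agents. Taking $m$ to be a small constant times $\sqrt{\ln(1/\varepsilon)}$, rounded down, proves the claim. ∎
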